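# Communication lower bounds and nonconvex compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chartrand and Staneva proved that the number of Gaussian measurements sufficient for $\ell^p$ minimization loses its dependence on the signal length $N$ as $p\to0$. Yet their algorithm, iteratively reweighted least squares (IRLS), gained almost nothing from small $p$. We prove a lower bound that forces this discrepancy for signals with $K=N^{o(1)}$ nonzero entries. Given at most $2\alpha(\kappa-1)\log N$ measurements, where $\alpha<1$ and $\kappa\le K$ is an explicit effective sparsity, IRLS in exact arithmetic needs $N^{(1-\alpha)/2-o(1)}$ iterations, for every $p\in[0,1]$. We assume that the nonzero entries and regularization parameters have magnitudes within $\exp(\pm N^{o(1)})$, and that the parameters are either prescribed or driven by a convergence test with a slightly randomized tolerance. The proof uses no hardness conjecture. It rests on a communication bound for all algorithms that pass over the columns of the matrix while carrying few bits. Conversely, for $K=o(\log N)$ and every fixed $p<1$, IRLS with slowly decreasing regularization succeeds with $(2+\eta)\kappa\log N$ measurements.

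AMS classification scheme numbers: 94A12, 68Q17, 65K10, 60B20

## 1. Introduction

Compressive sensing [1, 2] seeks a signal $x\in\mathbb R^N$ with $K$ nonzero entries from measurements $b=\Phi x$, where $\Phi$ is an $M\times N$ matrix and $M$ is much smaller than $N$. A standard approach is to solve

$$\min_u\|u\|_p^p,\quad\text{subject to }\Phi u=b. \tag{1}$$

For $p=1$ this is a linear program. If $\Phi$ is Gaussian and $K\ll N$, it recovers $x$ once $M$ exceeds about $2K\log(N/K)$, whatever the magnitudes of the nonzero entries [3, 4].

For $0<p<1$, Chartrand and Staneva [5] proved that $x$ is the unique global minimizer of (1), with high probability, provided

$$M\ge C_1(p)K+pC_2(p)K\log(N/K), \tag{2}$$

where $C_1$ and $C_2$ are bounded. The term $pK\log(N/K)$ has the optimal order for uniform recovery [6]. To compute solutions, they used a regularized form of iteratively reweighted least squares (IRLS) [7]. Their experiments showed a large gain as $p$ dropped below 1, and hardly any further gain below $p=1/2$. They suggested that for small $p$ the algorithm might need more measurements than the global minimizer does. This raises the question of whether a better regularization schedule, or more accurate arithmetic, could realize the factor $p$ in (2).

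The convergence theory of [8] does not decide this, being local when $p<1$. There is evidence from other directions that recovery becomes difficult below $K\log N$ measurements. Gamarnik and Zadik [9] found a geometric barrier to local search. Bandeira *et al* [10] proved lower bounds for low-degree polynomial tests, approaching $2K\log N$ for very sparse signals. When $K$, $M$ and $N$ are proportional, there are results for message passing with $\ell^p$ penalties [11], and for first-order methods with a fixed number of steps [12]. To our knowledge, none of these covers a growing number of iterations, each of which inverts a data-dependent matrix. Some restriction on the algorithm is unavoidable, since lattice reduction recovers integer signals from one sufficiently precise measurement [13].

Our answer is expressed in terms of the *effective sparsity*

$$\kappa=\max_{t>0}\ \frac1{t^2}\sum_{i:\,|x_i|\le t}x_i^2. \tag{3}$$

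Essentially the same ratio occurs in the analysis of successive cancellation [14]. For $K\ge2$ we have $1<\kappa\le K$, with $\kappa=K$ when the nonzero entries have equal magnitudes. For the Gaussian entries used in [5], $\kappa\approx0.214K$ when $K$ is large.

We will show that if $K=N^{o(1)}$, $\alpha<1$, and

$$M\le2\alpha(\kappa-1)\log N, \tag{4}$$

then IRLS cannot approach $x$ in fewer than a power of $N$ iterations (theorem 3.2). This holds for every $p\in[0,1]$, under mild conditions on the schedule and on the range of the entries of $x$. It follows from a bound for a much larger class of algorithms (theorem 3.1), whose exponent is optimal (proposition 4.1). We will also show that when $K=o(\log N)$, any constant greater than 2 in front of $\kappa\log N$ is enough for IRLS with a suitable schedule, for every fixed $p<1$ (theorem 4.2). Thus, in this range and for large $\kappa$, the threshold of the algorithm is to leading order the same for all $p<1$.

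## 2. Sweep algorithms

Let $\phi_1,\dots,\phi_N$ be the columns of $\Phi$, and let $0\le p\le1$. The algorithm of [5] starts from the least-norm solution $u^{(0)}$ of $\Phi u=b$ and sets

$$u^{(n+1)}=Q_n\Phi^\top(\Phi Q_n\Phi^\top)^{-1}b,\qquad Q_n=\operatorname{diag}\Big(\big((u_i^{(n)})^2+\epsilon_n\big)^{1-p/2}\Big). \tag{5}$$

We call the schedule $(\epsilon_n)$ *admissible* if each $\epsilon_n>0$ is a given function of the outcomes of the convergence tests

$$\zeta_m:=\frac{\|u^{(m)}-u^{(m-1)}\|_2}{\sqrt{\epsilon_{m-1}}\,\|u^{(m-1)}\|_2}<\tau,\qquad1\le m\le n. \tag{6}$$

Here the tolerance $\tau$ is drawn once, independently of $\Phi$, from a density bounded by $N$. Every schedule fixed in advance is admissible. So is the rule of [5], which divides $\epsilon$ by 10 whenever the test is passed, if its tolerance $1/100$ is perturbed uniformly within an interval of length $1/N$. The perturbation serves only to exclude near ties.

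The feature of (5) that matters to us is that different columns interact only through a few sums, such as the entries of $\Phi Q_n\Phi^\top$.

**Definition 2.1.** A *sweep algorithm* has a register of $S$ bits and $N$ cells of unlimited capacity. A sweep visits $i=1,\dots,N$ in order. At $i$, the register and cell $i$ are replaced by arbitrary measurable functions of their contents, $\phi_i$, $b$, $i$, the sweep number, and an independent random seed. Cell $i$ holds, among other things, an estimate $u_i$ of $x_i$.

No limit is placed on computation. An implementation of (5) with $w$-bit words, which accumulates its sums in index order, is a sweep algorithm with $S=O(M^2w)$ and $O(1)$ sweeps per iteration. This is so even if $\epsilon_n=0$ or $\tau$ is fixed. Such implementations of projected gradient descent, message passing and matching pursuit are also sweep algorithms.

Our lower bound will come from the *unique disjointness problem*. Each of $k\ge2$ players holds a set $X_j\subset\{1,\dots,n\}$. Either the sets are pairwise disjoint, or they have one element in common and are otherwise pairwise disjoint. The players must decide which, by writing on a board that all can read. The following result sharpens those of [15, 16].

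**Theorem 2.2 (Gronemeier [17], Jayram [18]).** *Any randomized protocol that solves the unique disjointness problem with error probability at most $1/3$ on every input writes at least $cn/k$ bits in the worst case, where $c>0$ is absolute.*

Shared randomness can be replaced by private randomness at a cost of $O(\log(nk))$ bits and a small increase in the error [19]. This cost will be negligible for us.

To treat (5) in exact arithmetic, we need to know how many bits a simulation requires. We make no assumption of numerical stability, and allow errors to grow at every step.

**Lemma 2.3.** *Let $J\ge1$ and $H\ge N\ge2$, and fix an admissible schedule for which the possible values of $\epsilon_0,\dots,\epsilon_{J-1}$ lie in $[H^{-1},H]$. There is a sweep algorithm with $S=O(M^2J\log H)$ and $O(J)$ sweeps that produces each of $u^{(0)},\dots,u^{(J)}$ with $\ell^2$ error at most $H^{-3J}$, whenever the following hold:*

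*(i) $\Phi\Phi^\top\succeq\mathrm{Id}$, $\|\Phi\|\le H$, and $H^{-1}\le\|b\|_2\le H$;*

*(ii) $\|u^{(n)}\|_2\le H$ for $0\le n\le J$;*

*(iii) $|\zeta_n-\tau|>H^{-3J}$ for $1\le n\le J$.*

*Proof.* Tildes will denote simulated quantities. Each iteration takes two sweeps. The first accumulates $\sum_i\tilde q_i\phi_i\phi_i^\top$, rounding to multiples of $h$ after each column. Call the result $\tilde G$. The second carries $\tilde G$ and stores $\tilde u_i^+=\tilde q_i\phi_i^\top\tilde G^{-1}b$ in cell $i$. It also accumulates the squares of the two norms in (6), with the same rounding. The starting vector is computed in the same way, with unit weights.

Suppose that all tests so far agree with those of the exact run, and that $d=\|\tilde u-u\|_2\le1$. Then the weights $q_i,\tilde q_i$ lie in $[H^{-1},5H^2]$ and differ by at most $4Hd$. For $G=\Phi Q\Phi^\top$ we obtain

$$\|G^{-1}\|\le H,\qquad\|\tilde G-G\|\le4H^3d+NMh\le4H^3(d+h).$$

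If the last quantity is at most $1/(2H)$, then $\|\tilde G^{-1}-G^{-1}\|\le8H^5(d+h)$, and so

$$\|\tilde u^+-u^+\|_2\le4H^4d+40H^9(d+h)\le H^{15}(d+h).$$

By induction, the error $d_n$ in $u^{(n)}$ is at most $H^{16(n+1)}h$.

Every exact iterate has norm at least $\|b\|_2/\|\Phi\|\ge H^{-2}$. Hence the error in $\zeta_n$ is at most $H^{O(1)}(d_n+d_{n-1}+\sqrt h)$. Take $h=H^{-CJ}$, with $C$ a large absolute constant. Then the smallness conditions above hold and all errors are below $H^{-3J}$. By (iii), the next test also agrees with the exact run. The register holds $O(M^2)$ multiples of $h$, each of magnitude $H^{O(1)}$. □

## 3. A lower bound for random, Gaussian matrices

From now on, $\Phi$ has independent $N(0,1)$ entries, and $x$ has support $T$ of size $K\ge2$. Let $t_*$ attain the maximum in (3); it is the magnitude of some entry of $x$. Define

$$T_*=\{i\in T:|x_i|\le t_*\},\qquad\sigma=\|x_{T_*}\|_2=\sqrt\kappa\,t_*,\qquad\mathcal I=\frac M2\log\frac\kappa{\kappa-1}. \tag{7}$$

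Note that $M/(2\kappa)\le\mathcal I\le M/(2(\kappa-1))$, so (4) implies $\mathcal I\le\alpha\log N$. We say that an index $i$ has *rank at most $L$* in $u$ if at most $L$ indices $i'$ satisfy $|u_{i'}|\ge|u_i|$.

Our main theorem says that it is expensive to place even one element of $T_*$ on a short list.

**Theorem 3.1.** *Let the nonzero values of $x$ be prescribed, and placed at distinct, uniformly random positions independent of $\Phi$. Consider a sweep algorithm with $S\ge\log_2N$, which may depend on these values. Suppose that, with probability at least $6\delta>0$, some element of $T_*$ has rank at most $L$ in the estimate at the end of one of the first $J$ sweeps. Then*

$$JS\ \ge\ \frac{c\,\delta^2N}{K^5L\,\Gamma},\qquad\text{where }\ \Gamma=\exp\Big[\big(\sqrt{\mathcal I}+\sqrt{\log(K/\delta)}\big)^2\Big] \tag{8}$$

*and $c>0$ is absolute.*

If $\delta$ is fixed, $K$ and $L$ are $N^{o(1)}$, and $\mathcal I\le\alpha\log N$, then (8) gives $JS\ge N^{1-\alpha-o(1)}$. An implementation of IRLS as in section 2, with words of $N^{o(1)}$ bits, therefore needs $N^{1-\alpha-o(1)}$ iterations. In exact arithmetic we obtain the following, for a deterministic signal.

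**Theorem 3.2.** *Fix $\alpha,\eta\in(0,1)$ and let $N\to\infty$. The signal, the number of measurements, the exponent $p\in[0,1]$ and an admissible schedule may all depend on $N$. Suppose that $K=N^{o(1)}$ and $\mathcal I\le\alpha\log N$. Let $J,D\ge1$ satisfy*

$$J^2D\le N^{1-\alpha-\eta},$$

*and suppose that the nonzero $|x_i|$ and the possible values of $\epsilon_0,\dots,\epsilon_{J-1}$ lie in $[e^{-D},e^D]$. Then, with probability tending to one, the iterates (5) satisfy*

$$\|u^{(n)}-x\|_\infty\ge t_*/3\quad\text{and}\quad\|u^{(n)}-x\|_2\ge(1-\eta)\sigma\qquad\text{for all }n\le J. \tag{9}$$

When the nonzero entries have equal magnitudes, $\sigma=\|x\|_2$. In that case none of these iterates is appreciably closer to $x$ than the zero vector is.

The proof of theorem 3.1 has three steps:

(a) show that about one ordinary column in $\Gamma$ can be regarded as a sample from the conditional law of a column of $T_*$;

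(b) use this to hide the fragments of many possible solutions in a Gaussian matrix, so that one solution is complete when the players' sets intersect;

(c) run the sweep algorithm on this matrix as a protocol.

The use of disjointness to bound the memory of multi-pass algorithms goes back to [15], and disjointness has been embedded in other planted problems in [20]. The memory and communication bounds for sparse regression in [21, 22] concern noisy samples, divided by *rows*. We divide the matrix by columns, because that is how (5) is organized, and we need no noise.

We begin with (a). Write $\gamma$ for the standard Gaussian measure on $\mathbb R^M$.

**Lemma 3.3.** *Let $r^2\le1/\kappa$ and $g\sim\gamma$. Given $g$, let $\psi$ have law $\nu=N(rg,(1-r^2)\mathrm{Id})$. Then for $y>0$,*

$$\mathbb P\Big\{\log\frac{d\nu}{d\gamma}(\psi)>(\sqrt{\mathcal I}+\sqrt y)^2\Big\}\le e^{-y}.$$

*Proof.* Write $\psi=rg+\sqrt{1-r^2}\,\xi$, with $\xi\sim\gamma$ independent of $g$. Then

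$$\log\frac{d\nu}{d\gamma}(\psi)=\frac M2\log\frac1{1-r^2}+W\le\mathcal I+W,\qquad W=\tfrac12\langle\psi+\xi,\psi-\xi\rangle.$$

The Gaussian vectors $\psi\pm\xi$ are independent, with coordinate variances $2(1\pm\sqrt{1-r^2})$. Thus $W$ is distributed as $|r|$ times the inner product of two independent standard Gaussian vectors. For $0\le s\le1$, convexity of $t\mapsto-\log(1-t)$ gives

$$\mathbb Ee^{sW}=(1-s^2r^2)^{-M/2}\le e^{s^2\mathcal I}.$$

Markov's inequality with $s=\min\{1,\sqrt{y/\mathcal I}\}$ now gives $\mathbb P\{W>2\sqrt{\mathcal Iy}+y\}\le e^{-y}$. □

For (b), list the nonzero values of $x$ as $a_1,\dots,a_K$, with $a_1,\dots,a_k$ being those on $T_*$. Since $k\ge\kappa>1$, we have $k\ge2$. Put

$$R=\lceil K^2/\delta\rceil,\qquad m=\lfloor N/R\rfloor,\qquad\beta=\frac1{2\Gamma},\qquad n=\lfloor\beta m/2\rfloor.$$

Divide $\{1,\dots,N\}$ into $R$ intervals, or *blocks*, of length $m$ or $m+1$. Let $\mathcal D$ be the law of $(\Phi,x)$ conditioned on the $K$ nonzero entries lying in distinct blocks. The excluded event has probability at most $K^2/R\le\delta$. Under $\mathcal D$, once the blocks are given, the positions within them are independent and uniform.

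**Lemma 3.4.** *Suppose $n\ge4K/\delta$. Players holding $X_1,\dots,X_k\subset\{1,\dots,n\}$ can generate a matrix and a vector $b$, using shared randomness and no communication, with the following properties.*

*(i) Player $j$ knows the columns of one block, and labels some of them with elements of $X_j$. The choice of these blocks, all other columns, and $b$ are known to everyone.*

*(ii) Suppose that the sets have a common element $t$ and are otherwise pairwise disjoint. Then the construction can be coupled with $(\Phi,x)\sim\mathcal D$ so that, with probability at least $1-4\delta$, the generated matrix is $\Phi$, $b=\Phi x$, and every column of $T_*$ lies in a player's block and has label $t$.*

*Proof.* Using shared randomness, the players assign $a_1,\dots,a_K$ to distinct, uniformly random blocks. Player $j$ receives the block of $a_j$. They fill all other blocks with independent Gaussian columns, and choose the positions $i_j$ of the values $a_j$ with $j>k$. They then draw $g\sim\gamma$ and set

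$$b=\sigma g+\sum_{j>k}a_j\phi_{i_j}.$$

Let $\Pi_g$ be the law of $k$ independent standard Gaussian vectors $\psi_1,\dots,\psi_k$, conditioned on $\sum_{j\le k}a_j\psi_j=\sigma g$. Its $j$th marginal is

$$\nu_j=N\big(r_jg,(1-r_j^2)\mathrm{Id}\big),\qquad r_j=a_j/\sigma,\qquad r_j^2\le1/\kappa.$$

The players publicly draw $n$ independent tuples $\psi^{(1)},\dots,\psi^{(n)}$ from $\Pi_g$. Each tuple, if present in full, would explain $b$.

Let $A_j=\{d\nu_j/d\gamma\le\Gamma\}$. Lemma 3.3 gives $\mathbb E\,\nu_j(A_j^c)\le\delta/K$. Call $g$ *good* if $\nu_j(A_j)\ge1/2$ for every $j$. By Markov's inequality, this fails with probability at most $2\delta$. For good $g$, the measure $\bar\nu_j=\nu_j(\,\cdot\mid A_j)$ is at most $2\Gamma\gamma$. Hence there is a probability measure $\gamma_j'$ with

$$\gamma=\beta\bar\nu_j+(1-\beta)\gamma_j'. \tag{10}$$

Player $j$ now fills the block as follows.

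1. Each position is flagged independently with probability $\beta$, and one uniformly chosen position is forced to be flagged. Let $F_j$ be the set of flagged positions.
2. Those vectors $\psi_j^{(s)}$, $s\in X_j$, that lie in $A_j$ are placed at distinct, uniformly random positions of $F_j$. The vector $\psi_j^{(s)}$ receives the label $s$.
3. The rest of $F_j$ is filled with independent samples from $\bar\nu_j$, and the unflagged positions with independent samples from $\gamma_j'$.

If $g$ is not good or $|F_j|<n$, the block is filled arbitrarily. This gives (i).

For (ii), let $\mathcal E$ be the event that $g$ is good and that $|F_j|\ge n$ and $\psi_j^{(t)}\in A_j$ for every $j$. Chernoff's inequality gives $\mathbb P\{|F_j|<n\}\le e^{-n/4}\le\delta/K$. Therefore $\mathbb P(\mathcal E^c)\le2\delta+\delta+\delta$.

Consider an ideal experiment in which $\psi_j^{(t)}$ is put at the forced position, and every other position is filled as in step 3. (If $g$ is not good, those positions are filled from $\gamma$.) By (10), the other columns are independent standard Gaussian vectors, independent of $g$ and $\psi^{(t)}$. After averaging over $g$, the tuple $\psi^{(t)}$ also consists of independent standard Gaussian vectors. If $a_j$ is placed at the forced position, the ideal experiment therefore has law $\mathcal D$, and $b=\Phi x$.

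Now condition on the public blocks, $g$, $\psi^{(t)}$ and the sets $F_j$, and suppose that $\mathcal E$ holds. By symmetry the forced position is uniform in $F_j$, as is the position of $\psi_j^{(t)}$ in the actual construction. No tuple other than $\psi^{(t)}$ is used by two players. Thus, given which of the other candidates lie in their sets $A_j$, those that are retained are independent with laws $\bar\nu_j$. The two experiments consequently have the same conditional law, and can be coupled to agree on $\mathcal E$. □

We can now carry out (c).

*Proof of theorem 3.1.* By decreasing $c$, we may assume that $\delta^2N/(K^5L\Gamma)$ exceeds a large constant. Then $R\le N$ and

$$n\ge\frac{\delta N}{32K^2\Gamma}\ge\frac{4K}\delta. \tag{11}$$

Given an instance of unique disjointness, the players apply lemma 3.4 and run the algorithm. Everyone can simulate the visits to public blocks. Player $j$ simulates the visits to his or her own block, keeps its cells, and writes the register on the board when the sweep leaves the block.

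After each sweep, every player writes the labels found among the $L$ entries of the estimate that are largest in magnitude within that player's block. For each written label, all players say whether their sets contain it. They declare an intersection if some label belongs to every set. The cost of a sweep is

$$O\big(kS+kL(\log N+k)\big)=O(K^2LS).$$

An intersection is never declared for disjoint sets. Under $\mathcal D$ the algorithm succeeds with probability at least $5\delta$. By lemma 3.4, an intersection is therefore found with probability at least $\delta$ when there is one. Repeating independently $\lceil2/\delta\rceil$ times reduces the error to $e^{-2}$. Theorem 2.2 now gives

$$K^2LSJ/\delta\ge c'n/K,$$

and (8) follows from (11). □

*Proof of theorem 3.2.* We have $M\le2\kappa\mathcal I=N^{o(1)}$. We claim that the conditions of lemma 2.3 hold with probability tending to one for $H=N^{M+5}e^D$.

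Condition (i) follows from the standard bounds on Gaussian singular values [23], and from the fact that $b/\|x\|_2\sim\gamma$.

For (ii), we use a consequence of the Cauchy–Binet formula [24]. For every positive diagonal $Q$, the vector $Q\Phi^\top(\Phi Q\Phi^\top)^{-1}b$ is a convex combination of the basic solutions $\Phi_B^{-1}b$, $|B|=M$, extended by zeros. The least singular value of $\Phi_B$ is at least $M^{-1/2}$ times the least distance from one of its columns to the span of the others. It is thus smaller than $s$ with probability at most $M^{3/2}s$. A union bound shows that $\|\Phi_B^{-1}\|\le N^{M+3}$ for all $B$, except with probability $1/N$. Since $\|b\|_2\le N^2e^D$ with high probability, (ii) follows.

For (iii), fix $\Phi$. The number $\zeta_m$ is determined by the first $m-1$ test outcomes. So $\zeta_1,\dots,\zeta_J$ lie in a set of fewer than $2^J$ numbers that does not depend on $\tau$. The probability that $\tau$ is within $H^{-3J}$ of this set is at most $2^{J+1}NH^{-3J}\le2/N$.

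Suppose now that (9) fails with probability bounded away from zero along a subsequence. Both (5) and (6) respect permutations of the columns, so this probability is unchanged if the positions of the nonzero entries are randomized. The simulation error $H^{-3J}$ is $o(t_*)$. Hence, with probability bounded away from zero, some simulated iterate $\tilde u$ satisfies

$$\|\tilde u-x\|_\infty<t_*/2\qquad\text{or}\qquad\|\tilde u-x\|_2\le(1-\eta/2)\sigma.$$

In the first case, an index with $|x_i|=t_*$ has rank at most $K$. In the second, some $i\in T_*$ has $|\tilde u_i|\ge\eta\sigma/(2\sqrt K)$, and at most $4K/\eta^2$ entries outside $T$ are that large. Theorem 3.1 therefore applies with $L=\lceil5K/\eta^2\rceil$. It shows that the number of sweeps times the register size is at least $N^{1-\alpha-o(1)}$. By lemma 2.3, however, this product is

$$O\big(M^2J^2(M\log N+D)\big)\le N^{1-\alpha-\eta+o(1)},$$

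a contradiction. □

To compare with (2), take a signal with entries $\pm1$ on its support, and $M=\lfloor2\alpha(K-1)\log N\rfloor$. For any fixed $\alpha\in(0,1)$, condition (2) holds for all sufficiently small $p>0$ and large $N$. The signal is then the unique global minimizer of (1), while the iterates stay far from it throughout the range of theorem 3.2. At $p=1/\log N$, a constant multiple of $K$ measurements suffices for (1). With that many measurements and $D=N^{o(1)}$, IRLS needs $N^{1/2-o(1)}$ iterations.

## 4. Sharpness

We first show that the exponent $1-\alpha$ cannot be improved for sweep algorithms.

**Proposition 4.1.** *Let $x$ have $K=N^{o(1)}$ nonzero entries, all $\pm1$, and suppose $\mathcal I=(\alpha+o(1))\log N$ with $0<\alpha\le1$. Then two sweeps with $S=N^{1-\alpha+o(1)}$ recover $x$ exactly, with probability tending to one.*

*Proof.* Here $M$ has order $K\log N$. Put $g=b/\sqrt K$. Each column of $T$ has the form $\pm K^{-1/2}g+\sqrt{1-1/K}\,\xi$, with $\xi\sim\gamma$ independent of $g$. Since $\log K=o(M/K)$, there is a number $s=(1-o(1))/K$ such that, with high probability, every column of $T$ has squared cosine at least $s$ with $b$.

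For any other column, the squared cosine has law $\mathrm{Beta}(\frac12,\frac{M-1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{M-1}2)$. It exceeds $s$ with probability at most $(1-s)^{(M-1)/2}=N^{-\alpha+o(1)}$.

The first sweep stores the columns that pass this test, with their indices, rounding entries to multiples of $N^{-2}$. With high probability they fit in the register. The second sweep outputs a $K$-sparse sign vector $z$ on the stored columns whose rounded measurements are within $KN^{-2}$ of $b$ in every coordinate. The signal qualifies. Any other qualifying $z$ has $\|\Phi(z-x)\|_\infty\le1/N$, and the probability that such a $z$ exists is at most $(2N)^KN^{-M}\to0$. □

Next we show that IRLS itself reaches the threshold for very sparse signals. The proof shows that it behaves like a greedy method, picking up the entries of $x$ as they cross a falling threshold. (The corresponding bound $2K\log N$ for orthogonal matching pursuit is due to Fletcher and Rangan [25].)

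**Theorem 4.2.** *Fix $0\le p<1$, $\rho>1$ and $\eta>0$, and let $N\to\infty$. Suppose that $K=o(\log N)$, $\|x\|_\infty\le\sqrt N$, and*

$$(2\rho+\eta)\,\kappa\log N\le M\le\log^2N.$$

*Let $\epsilon_n$ run through $1,\rho^{-1},\rho^{-2},\dots$, each value being used for at least $C\log N$ iterations, where $C=C(p,\rho,\eta)$ is sufficiently large. Then, with probability tending to one, $\|u^{(n+1)}-x\|_\infty\le N\sqrt{\epsilon_n}$ for all $n$.*

*Proof.* Put $\ell=\log N$ and $\mu=M/N$, and let $P$ be the orthogonal projection onto the range of $\Phi_T$. With probability tending to one,

$$\|M^{-1}\Phi_T^\top\Phi_T-\mathrm{Id}\|=o\big(\sqrt{\ell/M}\big), \tag{12}$$

$$\|P\phi_i\|_2\le(1+o(1))\sqrt{2\ell},\qquad\|\phi_i\|_2\le3\sqrt M\qquad(i\notin T), \tag{13}$$

$$\Big\|\frac1N\sum_{i\notin T}\phi_i\phi_i^\top-\mathrm{Id}\Big\|\le\frac1\ell,\qquad\frac1N\sum_{i\notin T}\langle\phi_i,w\rangle^4\le4\|w\|_2^4\quad(w\in\mathbb R^M). \tag{14}$$

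The first two follow from Gaussian concentration [23] and $K=o(\ell)$. The third follows from Chebyshev's inequality, since the empirical second and fourth moment tensors have mean squared Frobenius error $O(M^4/N)$. The rest of the argument is deterministic, and its error terms are uniform in $n$.

Let $\omega(v)=(1+v^2)^{1-p/2}$. The function $v/\omega(v)$ attains its maximum $\theta$ at $v_*=(1-p)^{-1/2}$. Consider one step $u\mapsto u^+$ with parameter $\epsilon$, and set

$$v=\frac u{\sqrt\epsilon},\qquad v^+=\frac{u^+}{\sqrt\epsilon},\qquad z=\frac{\mu x}{\sqrt\epsilon},\qquad\lambda=\Big(\sum_i\omega(v_i)\phi_i\phi_i^\top\Big)^{-1}\frac b{\sqrt\epsilon}.$$

Then $v_i^+=\omega(v_i)c_i$, where $c_i=\langle\phi_i,\lambda\rangle$. Call $v$ *quiet* if

$$\max_{i\notin T}|v_i|\le v_*\qquad\text{and}\qquad\frac1N\sum_{i\notin T}v_i^4\le\frac{v_*^4}{\ell^2}.$$

Suppose that $v$ is quiet, and let $G=\sum_{i\notin T}\omega(v_i)\phi_i\phi_i^\top$. Since $0\le\omega(v_i)-1\le v_i^2$, (14) and the Cauchy–Schwarz inequality give $\|G/N-\mathrm{Id}\|=O(1/\ell)$. The constraint $\Phi u^+=b$ reads $G\lambda=\Phi_Th$, where $h=(x/\sqrt\epsilon-v^+)_T$. Using (12) and $\kappa\ell\le M\le\ell^2$, we find

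$$c_T=\mu h+e,\qquad\|e\|_2=o(\kappa^{-1/2})\|c_T\|_2,\qquad\|\lambda\|_2=(1+o(1))\frac{\|c_T\|_2}{\sqrt M}. \tag{15}$$

Also $\|\lambda-P\lambda\|_2=O(1/\ell)\|\lambda\|_2$. Together with (13) and $\mu h_i=z_i-\mu\omega(v_i)c_i$, this gives

$$c_i=\frac{z_i+e_i}{1+\mu\omega(v_i)}\quad(i\in T),\qquad|c_i|\le(1+o(1))\sqrt{2\ell}\,\|\lambda\|_2\quad(i\notin T). \tag{16}$$

Choose $\delta\in(0,1)$ with $2\rho(1+4\delta)^2<2\rho+\eta$. Call $i\in T$ *large* if $|z_i|>(1+3\delta)\theta$, and *captured* if it is large and $|u_i|\ge\delta|x_i|/4$. For a captured index, $|v_i|\ge\delta|z_i|/(4\mu)$, so

$$\frac{|z_i|}{\mu\omega(v_i)}\le\frac4\delta|v_i|^{p-1}=O(\mu^{1-p}). \tag{17}$$

For $s\in\{1,\sqrt\rho\}$, let $\mathcal H(s)$ be the statement that $v$ is quiet and that every $i$ with $|z_i|>s(1+3\delta)\theta$ is captured. Assume $\mathcal H(s)$. By (3), (16) and (17),

$$\|c_T\|_2\le s(1+3\delta)\theta\sqrt\kappa+O(\sqrt K\mu^{1-p})+\|e\|_2.$$

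It follows from (15) that $\|c_T\|_2\le(1+3\delta+o(1))s\theta\sqrt\kappa$ and $\|e\|_2=o(1)$. Our choice of $\delta$ then makes both $\sqrt{2\ell}\|\lambda\|_2$ and $\max_{i\notin T}|c_i|$ at most $s\theta/\sqrt\rho$. Since $|v_i^+|\le(v_*/\theta)|c_i|$ outside $T$, (14) shows that

$$(\sqrt\rho/s)\,v^+\ \text{ is quiet.} \tag{18}$$

Moreover, $\|h\|_2\le2\|c_T\|_2/\mu\le N$, so $\|u^+-x\|_\infty\le N\sqrt\epsilon$.

Still assuming $\mathcal H(s)$, let $i$ be large. Then $|z_i+e_i|\ge\max\{(1+2\delta)\theta,|z_i|/2\}$. If $\mu\omega(v_i)\le\delta$, (16) gives

$$|v_i^+|\ge\frac{1+2\delta}{1+\delta}\,\theta\,\omega(v_i)\ge\frac{1+2\delta}{1+\delta}\max\{\theta,|v_i|\}.$$

This case requires $|v_i|\le\theta\delta/\mu$, so it can occur only $O(\ell)$ times in succession. If instead $\mu\omega(v_i)>\delta$, then (16) gives $|v_i^+|\ge\delta|z_i|/(4\mu)$, and $i$ becomes captured. By (17), a captured index always falls in the second case, so it remains captured.

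Suppose that $\mathcal H(\sqrt\rho)$ holds when a value of $\epsilon$ is first used. By (18) and the preceding paragraph, it persists while that value is used, and after $O(\ell)$ steps $\mathcal H(1)$ holds. Thus, after the last step with this value, $\sqrt\rho\,v^+$ is quiet and all large indices are captured. Dividing $\epsilon$ by $\rho$ multiplies $v^+$ and $z$ by $\sqrt\rho$, which restores $\mathcal H(\sqrt\rho)$.

Finally, $u^{(0)}$ is the result of one step from $u=0$ with $\epsilon=1$. There $\mathcal H(\sqrt\rho)$ holds because $\|z\|_\infty\le\mu\sqrt N\to0$. This starts the induction. □

With stages of length $\lceil C\log N\rceil$, any accuracy $N^{-O(1)}$ is reached in $O(\log^2N)$ iterations. Taking $\rho$ close to 1 and combining with theorem 3.2, we obtain the threshold.

**Corollary 4.3.** *Let $K=o(\log N)$ and $\kappa\to\infty$, and let the nonzero $|x_i|$ lie in $[N^{-1/2},N^{1/2}]$. Allow $N^{o(1)}$ iterations of (5), with any admissible schedule satisfying $|\log\epsilon_n|\le N^{o(1)}$. For every fixed $p\in[0,1)$, the least number of measurements for which sup-norm error $1/N$ can be reached with probability tending to one is $(2+o(1))\kappa\log N$.*

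In the experiments of [5], the nonzero entries are independent standard Gaussian variables. For such signals, the Glivenko–Cantelli theorem gives, as $K\to\infty$,

$$\frac\kappa K\to\max_{t>0}\frac{\mathbb E[Z^2;\,|Z|\le t]}{t^2}\approx0.214,\qquad Z\sim N(0,1),$$

with the maximum near $t=1.37$. In the regime of corollary 4.3, IRLS therefore needs about $0.43K\log N$ measurements for every $p<1$, whereas $\ell^1$ minimization needs about $2K\log N$. A drop just below $p=1$ followed by a plateau is the pattern reported in [5]. Those experiments had $N=256$ and $K=40$, which is outside our asymptotic regime, so the agreement is only qualitative.

## 5. Conclusions

For $K=N^{o(1)}$, the factor $p$ in (2) belongs to the global minimizer and cannot be passed on to IRLS by tuning an admissible schedule. Below the threshold in (4), the algorithm needs a power of $N$ iterations under the conditions of theorem 3.2. The same holds, for a randomly located support, for any sweep algorithm whose register has $N^{o(1)}$ bits. In the regime of corollary 4.3, the benefit of nonconvexity to IRLS is that $K$ is replaced by $\kappa$, and every $p<1$ obtains this benefit in full.

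Our results do not exclude success after more iterations than theorem 3.2 allows, and they say nothing when $K$ is proportional to $N$. It would be of interest to remove these restrictions, and to extend theorem 4.2 beyond $K=o(\log N)$.
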